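# A Reflection Proof of Tight Accounting for Bounded-Range Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Private selection is usually analyzed through the bounded range (BR) property, whereas precise privacy accountants work with privacy loss distributions (PLDs) or Gaussian differential privacy (GDP). Ganev et al. (2026) connected these descriptions by finding the tight trade-off function, privacy profile, PLD, and GDP parameter of the BR class. We give a short, self-contained proof of all four results, including tightness. The proof starts from the PLD and uses one lemma, obtained by reflecting an interval about its midpoint. The equality case of the lemma identifies the dominating PLD and the extremal mechanisms together. The inequality case gives the GDP bound. The argument solves no optimization problem, inverts no privacy profile, and needs no estimate of Gaussian tails.

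## 1 Introduction

Differential privacy (DP) lets us analyze a large algorithm one component at a time, provided that the components are described in a common language. The Exponential mechanism (McSherry & Talwar, 2007) is naturally described by bounded range (Durfee & Rogers, 2019), and Gaussian noise by GDP (Dong et al., 2022). Synthetic data generators such as AIM (McKenna et al., 2022) alternate between the two, so their analysis requires a conversion.

Ganev et al. (2026, Theorems 3.1 and 3.2) give tight conversions by passing from one representation to the next. A testing lemma of Dong et al. (2020) gives the trade-off function, convex conjugation gives the profile, and a formula of Sommer et al. (2019) gives the PLD. Their GDP bound needs a separate argument, based on Sampford's (1953) theorem that the inverse Mills ratio is convex.

Parts of this picture appear elsewhere. The profile is the one-mechanism case of the optimal composition theorem of Dong et al. (2020, Theorem 3). Chen et al. (2026, Section 3.2) obtain the trade-off bound, which they attribute to Dong (2020), from a bound on the odds ratio of a test. They also prove the sharp GDP conversion, by reducing it to an extremal problem for Bernoulli pairs. The results stated in that section do not include the profile or the PLD.

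We keep the known odds-ratio step and replace what follows it (Table 1). Our contributions are:

1. **One identity for the PLD and for tightness.** Every threshold test for the proposed PLD meets the BR constraints with equality. Hence the PLD dominates the class, and the outputs of these tests are extremal BR mechanisms.
2. **GDP from the same lemma.** For the Gaussian PLD the identity becomes an inequality, only because $e^{-y^2/(2\mu^2)}$ decreases for $y\ge0$. One first derivative then gives the sharp conversion.

**Table 1: Ingredients of the two proofs.**

| Claim | Ganev et al. (2026) | This note |
|---|---|---|
| $f$-DP | Cited lemma, then a min–max problem | Product of two inequalities (known) |
| Profile | Concave maximization | An integral of exponentials |
| PLD | Two derivatives and a cited inversion formula | Reflection, equality case |
| Tightness | Cited lemma | The same equality |
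| GDP | Sampford's theorem and two monotonicity arguments | Reflection and one first derivative |

## 2 Problem Statement

### 2.1 Motivation and Objective

The two conversions serve different settings. The PLD is used for compositions whose privacy parameters are fixed in advance. The GDP bound is used when those parameters are chosen during the run, as in AIM.

**Our goal.** We aim to derive both conversions directly from the definitions, with the exact constants, for arbitrary output spaces and all real $\varepsilon$.

### 2.2 Technical Background

We use the same letter for a distribution and for its density with respect to a common dominating measure. We write $(z)_+=\max\{z,0\}$, and $\Phi$ for the standard normal CDF.

A test $\phi:\mathbb Y\to[0,1]$ of $P$ against $Q$ has errors $\alpha=\mathbb E_P[\phi]$ and $\beta=\mathbb E_Q[1-\phi]$. The *trade-off function* $T(P\|Q)(a)$ is the infimum of $\beta$ over tests with $\alpha\le a$. The *hockey-stick divergence* is $H_{e^\varepsilon}(P\|Q)=\sup_E\,(P(E)-e^\varepsilon Q(E))$. Every test satisfies

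$$
1-\alpha-e^\varepsilon\beta=\int(1-\phi)(P-e^\varepsilon Q)\le\int(P-e^\varepsilon Q)_+=H_{e^\varepsilon}(P\|Q),\tag{1}
$$

with equality for $\phi=\mathbb 1\{P\le e^\varepsilon Q\}$. In particular, the errors of this test lie on the trade-off curve. This is the Neyman–Pearson lemma.

A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $H_{e^\varepsilon}(M(S)\|M(S'))\le\delta$ for all neighbours $S\simeq S'$. For a trade-off function $f$, it is *$f$-DP* if $T(M(S)\|M(S'))\ge f$ for all neighbours. The choice $f_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ defines *$\mu$-GDP*.

The *PLD* of $(P,Q)$ is the law of $\omega=\log(P(y)/Q(y))$ for $y\sim P$. Its *privacy profile* is $\mathbb E[(1-e^{\varepsilon-\omega})_+]=H_{e^\varepsilon}(P\|Q)$. The PLD *dominates* $M$ if this profile is at least $H_{e^\varepsilon}(M(S)\|M(S'))$ for all neighbours and all real $\varepsilon$ (Zhu et al., 2022).

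Finally, $M$ is *$\nu$-BR* if each pair $S\simeq S'$ admits a $t\in[0,\nu]$ such that, as measures,

$$
M(S')\le e^{t}M(S)\qquad\text{and}\qquad M(S)\le e^{\nu-t}M(S').\tag{2}
$$

Equivalently, the privacy loss lies in $[-t,\nu-t]$. We take $\nu>0$, since for $\nu=0$ neighbouring outputs have the same law.

## 3 Building Blocks for Bounded-Range Accounting

We prove the following two results at full strength.

**Theorem 3.1** (Ganev et al., 2026). *Every $\nu$-BR mechanism is $f$-DP, and is $(\varepsilon,\delta(\varepsilon))$-DP for each $\varepsilon\in\mathbb R$, where*

$$
f(\alpha)=\frac{1-\alpha}{\alpha e^\nu+1-\alpha},\qquad
\delta(\varepsilon)=\begin{cases}1-e^\varepsilon,&\varepsilon\le-\nu,\\[2pt]
\dfrac{(e^{\nu/2}-e^{\varepsilon/2})^2}{e^\nu-1},&-\nu<\varepsilon<\nu,\\[6pt]
0,&\varepsilon\ge\nu.\end{cases}
$$

*It is also dominated by the PLD whose density is*

$$
g_\nu(y)=D_\nu\,e^{y/2}\,\mathbb 1_{[-\nu,\nu]}(y),\qquad D_\nu=\frac1{2(e^{\nu/2}-e^{-\nu/2})}.
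$$

*Each value $f(\alpha)$ with $\alpha\in[0,1]$, and each value $\delta(\varepsilon)$ with $\varepsilon\in\mathbb R$, is attained by some $\nu$-BR mechanism on some pair of neighbours.*

**Theorem 3.2** (Ganev et al., 2026; Chen et al., 2026). *Every $\nu$-BR mechanism is $\mu$-GDP for*

$$
\mu=-2\,\Phi^{-1}\!\left(\frac1{e^{\nu/2}+1}\right).
$$

The complete proofs are in Appendix A. They use the fact that $g_\nu$ and the Gaussian PLD both have the form $e^{y/2}h(y)$ with $h$ even. For BR, $h$ is constant on its support. For the Gaussian, $h$ decreases away from zero.

## 4 Conclusions

The tight conversions from BR follow from the odds-ratio bound and one reflection. A constant $h$ gives the exact description of the class, and a decreasing $h$ gives its comparison with the Gaussian mechanism.

**Limitations.** The theorems, the odds-ratio step, and the extremal mechanisms are known, so our contribution is the proof alone. It does not change any accounting bound. Our account of Chen et al. (2026) rests on the statements and proof outline in their main text. We have not compared our argument with the details in their Appendix C.

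### AI use statement

This note, including its proofs, was written by an AI system.

## Appendix A: Proofs for Bounded-Range Mechanisms

### A.1 Reflection

Let $h\ge0$ be an even function on $\mathbb R$ with $\int e^{y/2}h(y)\,dy=1$. Define the probability densities

$$
P(y)=e^{y/2}h(y),\qquad Q(y)=P(-y)=e^{-y/2}h(y).
$$

This is the usual form of a symmetric log-likelihood density in coding theory (Richardson & Urbanke, 2008). The privacy loss at $y$ equals $y$, so the PLD of $(P,Q)$ is $P$ itself. The threshold test $\mathbb 1\{y\le x\}$ has errors $\alpha_x=P((-\infty,x])$ and $\beta_x=Q((x,\infty))$. By (1),

$$
T(P\|Q)(\alpha_x)=\beta_x,\qquad H_{e^x}(P\|Q)=1-\alpha_x-e^x\beta_x.\tag{3}
$$

Our only lemma uses the pairing trick familiar from Chebyshev's integral inequality.

**Lemma A.1.** *If $h$ is nonincreasing on $[a,b]$, then $P([a,b])\le e^{(a+b)/2}\,Q([a,b])$. Equality holds if $h$ is constant on $[a,b]$.*

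*Proof.* Let $\bar y=a+b-y$. Averaging the first integral below with its image under $y\mapsto\bar y$ gives

$$
e^{(a+b)/2}Q([a,b])-P([a,b])=\int_a^b(e^{\bar y/2}-e^{y/2})\,h(y)\,dy=\frac12\int_a^b(e^{\bar y/2}-e^{y/2})\,\big(h(y)-h(\bar y)\big)\,dy.
$$

The two factors never have opposite signs, and the second vanishes if $h$ is constant. ∎

### A.2 From BR to $f$-DP, the PLD, and the profile

*Proof of Theorem 3.1.* There are three steps.

**The trade-off bound.** This is the known odds-ratio step (see Chen et al., 2026). By (2), the errors of any test of $M(S)$ against $M(S')$ satisfy $1-\beta\le e^t\alpha$ and $1-\alpha\le e^{\nu-t}\beta$. Multiplying eliminates $t$:

$$
(1-\alpha)(1-\beta)\le e^\nu\alpha\beta,\qquad\text{that is,}\qquad\beta\ge f(\alpha).\tag{4}
$$

As $f$ is decreasing, $T(M(S)\|M(S'))\ge f$.

**The PLD and its profile.** Take $h=D_\nu\mathbb 1_{[-\nu,\nu]}$, so that $P=g_\nu$. For $x\in[-\nu,\nu]$, Lemma A.1 on $[-\nu,x]$ and on $[x,\nu]$ gives

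$$
1-\beta_x=e^{t}\alpha_x,\qquad 1-\alpha_x=e^{\nu-t}\beta_x,\qquad\text{where }t=\frac{\nu-x}2\in[0,\nu].\tag{5}
$$

Thus (4) holds with equality, and $\beta_x=f(\alpha_x)$. Since $\alpha_x$ takes every value in $[0,1]$, we have $f=T(P\|Q)$.

Every test of $M(S)$ against $M(S')$ is therefore matched by a threshold test with $\alpha_x=\alpha$ and $\beta_x\le\beta$. By (1), for every real $\varepsilon$,

$$
H_{e^\varepsilon}(M(S)\|M(S'))\le H_{e^\varepsilon}(P\|Q)=D_\nu\int_{-\nu}^{\nu}\big(e^{y/2}-e^{\varepsilon-y/2}\big)_+\,dy.
$$

So $g_\nu$ dominates $M$. The right side is $1-e^\varepsilon$ for $\varepsilon\le-\nu$ and $0$ for $\varepsilon\ge\nu$. In between, integration over $[\varepsilon,\nu]$ gives

$$
2D_\nu\big(e^{\nu/2}-2e^{\varepsilon/2}+e^{\varepsilon-\nu/2}\big)=\delta(\varepsilon).
$$

**Tightness.** Fix distinct neighbours $S_0\simeq S_0'$ and $x\in[-\nu,\nu]$. Let $M_x$ draw $y\sim P$ on input $S_0$, draw $y\sim Q$ on every other input, and release the bit $\mathbb 1\{y\le x\}$. By (5), its two output laws satisfy (2), with $t$ replaced by $\nu-t$ when their order is reversed. Hence $M_x$ is $\nu$-BR.

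Viewed as a test of $S_0$ against $S_0'$, the released bit has errors $(\alpha_x,\beta_x)$, so it attains $f(\alpha_x)$. Given $\varepsilon$, let $x$ be the point of $[-\nu,\nu]$ nearest to it. Then $(\alpha_x,\beta_x)=(\alpha_\varepsilon,\beta_\varepsilon)$, so $M_x$ attains $\delta(\varepsilon)$ by (3). ∎

The mechanisms $M_x$ are the generalized randomized responses of Dong et al. (2020, Definition 2.4). The proof exhibits them all as thresholdings of a single pair of distributions.

### A.3 From BR to GDP

*Proof of Theorem 3.2.* By (4), it suffices to prove $f_\mu\le f$. The two functions agree at $0$ and $1$. Take

$$
h(y)=\frac{e^{-\mu^2/8}}{\mu\sqrt{2\pi}}\,e^{-y^2/(2\mu^2)},
$$

so that $P=\mathcal N(\mu^2/2,\mu^2)$ and $Q=\mathcal N(-\mu^2/2,\mu^2)$. Then $\alpha_x=\Phi(x/\mu-\mu/2)$ takes every value in $(0,1)$, and $\beta_x=\Phi(-x/\mu-\mu/2)=f_\mu(\alpha_x)$.

Put $p=\alpha_0=\beta_0=\Phi(-\mu/2)$ and $q=1-p$. The choice of $\mu$ says that $e^\nu=q^2/p^2$. The required inequality $\beta_x\le f(\alpha_x)$ is therefore

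$$
p^2(1-\alpha_x)(1-\beta_x)-q^2\alpha_x\beta_x\ge0.\tag{6}
$$

Equality holds at $x=0$, and replacing $x$ by $-x$ swaps the two errors. So let $x>0$, and set

$$
u=Q([0,x]),\qquad v=P([0,x]).
$$

Then $\alpha_x=p+v$ and $\beta_x=p-u$. Using $p+q=1$, the left side of (6) expands to

$$
(q-p)\,uv-pq\,(v-u)=pq\,uv\left[\Big(\frac1p-\frac1q\Big)-\Big(\frac1u-\frac1v\Big)\right].
$$

As $x\to\infty$, we have $u\to p$ and $v\to q$. The bracket is thus nonnegative provided that $1/u-1/v$ is nondecreasing in $x$. Now $v'=e^xu'>0$, and Lemma A.1 on $[0,x]$ gives $v\le e^{x/2}u$. Hence

$$
\Big(\frac1u-\frac1v\Big)'=u'\Big(\frac{e^x}{v^2}-\frac1{u^2}\Big)\ge0.\qquad∎
$$

We close with two observations.

**The GDP parameter cannot be lowered.** The mechanism $M_0$ of Appendix A.2 attains $f(p)=p=f_\mu(p)$, and $f_{\mu'}(p)>p$ for every $\mu'<\mu$. Since we proved $f_\mu\le f$, we also recover the extension by Chen et al. (2026, Theorem 13) to all $f$-DP mechanisms, which they call logistic DP.

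**Only monotonicity matters.** The proof of (6) works for any positive, continuous $h$ as in Appendix A.1 that is nonincreasing on $[0,\infty)$. Every such PLD with $\alpha_0=1/(e^{\nu/2}+1)$ therefore dominates all $\nu$-BR mechanisms.
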